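# The Worst-Case Dimension of Quasiconvex Representations of Efficient Frontiers Is Exponential

Claude

*Autonomous unpublished manuscript*

We study how many variables a quasiconvex program with $p$ objectives needs in order to reproduce a given efficient frontier, together with the region it dominates. For $p=3r+1$ a piecewise linear frontier is constructed for which every quasiconvex program with Borel data needs at least $2^r-1$ variables. The obstruction survives sufficiently small errors $\varepsilon$: a program in $n$ variables whose quasiconvex objectives have Lipschitz constant $L\ge1$ on a convex set of diameter at most one must satisfy $n^2\log(2L/\varepsilon)>\frac13(2^r-1)\log(1/\varepsilon)$. Exponentially many variables suffice for every compact frontier if lower semicontinuous objectives are allowed. Consequently the worst-case dimension of a gap-free dual with Borel multiplier functions, and the worst-case number of commodities in a market with upper semicontinuous quasiconcave utilities, are both $2^{\Theta(p)}$.

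## 1. Introduction and Preliminaries

This paper concerns the number $n$ of variables that the multiobjective program

$$
\text{(VOP)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } x\in X\subset\mathbb R^n
$$

must have if it is to be generalized convex and to possess a prescribed set of efficient values. We call (VOP) *quasiconvex* if $X$ is convex and each $f_i:X\to\mathbb R$ has convex sublevel sets. Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)$, and $Y^+=Y+\mathbb R^p_+$.

**Definition 1.** Let $Y\subset\mathbb R^p$ be nonempty and compact. (VOP) *represents* $Y$ if $f(X)^+=Y^+$. It *$\varepsilon$-represents* $Y$ if $Y+\varepsilon\mathbf 1\subset f(X)^+$ and $f(X)+\varepsilon\mathbf 1\subset Y^+$.

If (VOP) represents $Y$, its efficient values are the minimal points of $Y$. The converse holds when $X$ is compact and $f$ is lower semicontinuous.

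The question comes from duality. Egudo [5] established duality of Mond–Weir type [9] for efficient solutions when the objectives are pseudoconvex, even if their weighted sums are not. For a dual feasible point $u$ with weights $\tau_i$, his weak duality proof rests on the affine functions $\psi_i(x)=\tau_i(x-u)^t\nabla f_i(u)$. Each $\psi_i$ is nonpositive where $f_i(x)\le f_i(u)$, and their sum is nonnegative on $X$. For a program without convexity one may replace the affine functions by a linear space $\mathcal E$ of functions on $X$, in the spirit of Gould [6] and Tind and Wolsey [12]:

$$
\begin{aligned}
(\mathrm D_{\mathcal E})\qquad&\text{Maximize } (b_1,\dots,b_p)\quad\text{subject to } \psi_1,\dots,\psi_p\in\mathcal E,\\
&\psi_i(x)\le0\ \text{ whenever } x\in X \text{ and } f_i(x)\le b_i,\\
&\psi_1(x)+\dots+\psi_p(x)>0\ \text{ for all } x\in X .
\end{aligned}
$$

Weak duality is immediate: no dual feasible $b$ lies in $f(X)^+$.

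**Definition 2.** $(\mathrm D_{\mathcal E})$ is *gap-free* if every $b\notin f(X)^+$ is feasible for it with suitable $\psi_i$.

For a lower semicontinuous quasiconvex program on a compact set, the separation theorem shows that the affine functions give a gap-free dual. Conversely, we shall see that a gap-free dual yields a quasiconvex program in $\dim\mathcal E$ variables.

Representability has mainly been studied in the language of markets. Billera and Bixby [2] characterized the attainable sets of markets with concave utilities, using a number of commodities quadratic in $p$. Weber showed that quasiconcave utilities produce every finitely generated set [13], and every compactly generated set that becomes convex after rescaling the axes [14]. Li [8] used such rescalings in multiobjective programming. Billera and Weber [3] found a dense family of attainable sets of quasiconcave markets that need at most $p(p-1)/2$ commodities.

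Our main results, Theorems 1 and 2, show that no polynomial bound holds in the worst case. They concern one fixed frontier for each $p$, and both the feasible set and the objectives may be tailored to it. Theorem 1 treats exact representation with Borel data. Theorem 2 treats approximate representation with Lipschitz objectives, and so covers continuously differentiable pseudoconvex objectives on compact convex sets. Theorem 3 shows that exponential growth is the correct order. The base of the exponential is not determined.

The recursion in Section 2 resembles constructions of geometric hypergraphs that are hard to colour [4, 10], and Lemma 4 uses the standard martingale energy argument. Theorem 3 borrows the device of adding rational approximations to the sign function and clearing denominators from Beigel, Reingold and Spielman [1]. We also need the following known facts.

**Lemma 1** (Jankov–von Neumann; see [7, Theorems 18.1 and 21.10]). *Let $\mu$ be a Borel probability measure on a compact metric space $W$. Let $R\subset W\times\mathbb R^n$ be a Borel set with a nonempty section over every point of $W$. Then there is a Borel map $\gamma$ with $(s,\gamma(s))\in R$ for $\mu$-almost all $s$.*

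**Lemma 2.** *Let $H\subset H'$ be convex bodies in $\mathbb R^n$.*

(a) (Rogers and Shephard [11]) $\operatorname{vol}(H-H)\le4^n\operatorname{vol}H$.

(b) *If $\operatorname{vol}H'\le\lambda\operatorname{vol}H$, then $H'\subset H+n\lambda(H-H)$.*

*Proof of* (b). Take distinct points $x\in H$ and $z\in H'$. Let $\ell$ be the length of a longest chord of $H$ parallel to $z-x$, and let $V$ be the $(n-1)$-volume of the projection of $H$ along that direction. Then $\operatorname{vol}H\le\ell V$, while Steiner symmetrization gives $\operatorname{vol}H'\ge|z-x|V/n$. Hence $|z-x|\le n\lambda\ell$, and so $z-x\in n\lambda(H-H)$. ∎

## 2. Construction of the Frontier

In this section we build the frontier from a planar set and prove the properties on which the lower bounds depend. Fix $r\ge1$, and put $\theta=2^{-r-2}$ and $[r]=\{1,\dots,r\}$. For $J\subset[r]$ write $\langle J\rangle=\sum_{j\in J}2^{j-1}$.

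Points of the plane are written $(\xi,h)$. The *shadow* of a compact planar set is the convex hull of its projection on the $\xi$-axis. We define sets $S_m$ in the strip $0\le h\le1$, each a finite union of closed segments of negative slope with pairwise disjoint shadows. We also define probability measures $\mu_m$ on them.

Let $S_0$ be the segment from $(0,1)$ to $(1,0)$, with the uniform measure. Given $S_m$, let $T$ be its image under $(\xi,h)\mapsto(\xi,1-\theta+\theta h)$. For each segment $\sigma$ of $T$ choose a nondegenerate compact interval strictly to the left of the shadow of $\sigma$, and strictly to the right of the shadows of all preceding segments of $T$. Let $l_\sigma$ be the increasing affine map of the shadow of $S_m$ onto this interval. Let $U_\sigma$ be the image of $S_m$ under $(\xi,h)\mapsto(l_\sigma(\xi),\theta h)$. Writing $\mu_T$ and $\mu_{U_\sigma}$ for the images of $\mu_m$, set

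$$
S_{m+1}=T\cup\bigcup_\sigma U_\sigma,\qquad
\mu_{m+1}=\tfrac12\mu_T+\tfrac12\sum_\sigma\mu_T(\sigma)\,\mu_{U_\sigma}.
$$

Let $S=S_m$ and $\mu=\mu_m$, where $m$ depends only on $r$ and is fixed in (6) below. For $s=((\xi_j,h_j))_{j\in[r]}\in S^r$ define

$$
\Lambda(s)=\Big(h_1,\dots,h_r,\ \xi_1,\dots,\xi_r,\ -\xi_1,\dots,-\xi_r,\ -\sum_{j=1}^r2^{j-1}h_j\Big),
\qquad Y_r=\Lambda(S^r).
$$

The set $Y_r\subset\mathbb R^{3r+1}$ is a finite union of polytopes. A linear form with strictly positive coefficients vanishes on it, so all its points are minimal.

**Definition 3.** The set $S$ is the *cell* of depth $0$. A cell of depth $t<m$ is an affine copy of $S_{m-t}$. The copy of $T$ in it is its *upper child*, and the copies of the $U_\sigma$ are its *lower children*. These children are the cells of depth $t+1$. A *block* is a product of $r$ cells of equal depth. The *density* of a Borel set $A$ in a block $C$ is $\mu^r(A\cap C)/\mu^r(C)$.

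A cell of depth $t$ lies in a *band* $c\le h\le c+\theta^t$, the image of the original strip. Its upper child lies in the top fraction $\theta$ of the band, and its lower children lie in the bottom fraction $\theta$. We claim that

$$
\text{a point of $S$ over the shadow of a cell lies in that cell or below its band.}\tag{1}
$$

This is trivial at depth $0$. It passes from a cell to its upper child because the lower children lie below the band of that child. It passes to a lower child because no other point of the parent lies over the shadow of that child, and the two bands have the same lower edge.

**Definition 4.** A *random cube* in a block $C_1\times\dots\times C_r$ of depth less than $m$ is a family $(s^J)_{J\subset[r]}$ of points of the block, obtained as follows. All draws use normalized restrictions of $\mu$.

First draw $a_j$ from the upper child of $C_j$, independently for $j\in[r]$. Let $\sigma_j$ be the segment containing $a_j$, and let $U_j$ be the lower child of $C_j$ attached to $\sigma_j$. For $j\in J$ put $s^J_j=a_j$. For $j\notin J$ draw $s^J_j$ from $U_j$. Given $a=(a_j)$, these last draws are independent for all pairs $(J,j)$.

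Write $a_{-J}=(a_j)_{j\notin J}$. The definition gives the following property:

$$
\text{given $a_{-J}$, the law of $s^J$ is the normalized measure of a block one level deeper.}\tag{2}
$$

**Lemma 3.** *There are constants $K,\varepsilon_1>0$, depending only on $r$ and $S$, with the following property. For a random cube in any block and any $J\subset[r]$ there is a vector $b\in\mathbb R^{3r+1}$, which is a Borel function of $a_{-J}$ and has $b_j=h(a_j)$ for $j\in[r]\setminus J$, such that*

(a) *$\Lambda(s^I)\le b$ whenever $\langle I\rangle>\langle J\rangle$;*

(b) *if $0\le\varepsilon\le\varepsilon_1$, $w\in Y_r$ and $w\le b+\varepsilon\mathbf 1$, then $w_j\ge h(a_j)-K\varepsilon$ for some $j\in[r]\setminus J$.*

*Proof.* Let the block have depth $t$, and let $c_j$ be the lower edge of the band of $C_j$. Let $\xi_j^0$ be the left end of the shadow of $U_j$. Define $b$ so that $\Lambda(s)\le b$ is the system

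$$
\begin{aligned}
&h_j\le h(a_j),\quad \xi^0_j\le\xi_j\le\xi(a_j) &&(j\notin J),\\
&h_j\le c_j+\theta^t,\quad \xi_j\text{ in the shadow of } S &&(j\in J),
\end{aligned}\tag{3}
$$

$$
\sum_j2^{j-1}(h_j-c_j)\ge\theta^t\big(\langle J\rangle+\tfrac12\big).\tag{4}
$$

Every vertex $s^I$ satisfies (3). At $s^I$ the left side of (4) is at least $\theta^t(1-\theta)\langle I\rangle\ge\theta^t(\langle I\rangle-\frac14)$. This proves (a).

Let $K$ be the largest absolute slope of a segment of $S$. Take $\varepsilon_1$ smaller than $2^{-r-2}\theta^m$ and smaller than every gap between shadows of segments of $S$. Suppose that $s\in S^r$ and $\Lambda(s)\le b+\varepsilon\mathbf 1$.

Let $j\notin J$. By the choice of $\varepsilon_1$, the number $\xi_j$ lies between $\xi_j^0$ and the right end of the shadow of $\sigma_j$. The only parts of $C_j$ over this interval are $U_j$ and $\sigma_j$. By (1), either $s_j\in\sigma_j$ or $h_j\le c_j+\theta^{t+1}$.

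If $s_j\in\sigma_j$, then $\xi_j\le\xi(a_j)+\varepsilon$ and the negative slope give $h_j\ge h(a_j)-K\varepsilon$, as required. If the other alternative held for every $j\notin J$, we would have

$$
\theta^t\big(\langle J\rangle+\tfrac12\big)-\varepsilon\le\sum_j2^{j-1}(h_j-c_j)\le\theta^t\langle J\rangle+(2^r-1)\varepsilon+\tfrac14\theta^t .
$$

This gives $\theta^t\le2^{r+2}\varepsilon$, contrary to the choice of $\varepsilon_1$. ∎

**Lemma 4.** *For $0<\delta\le1$ there are a positive integer $M(\delta)$ and a number $\varphi(\delta)\in(0,\delta)$, depending only on $\delta$ and $r$, with the following property. Let a Borel set $A$ have density at least $\delta$ in a block of depth $t_0\le m-M(\delta)$. Then in some block of depth less than $t_0+M(\delta)$ a random cube lies in $A$ with probability at least $\varphi(\delta)$.*

*Proof.* The given block is a copy of $(S_{m-t_0})^r$, so we may assume that $t_0=0$. Put

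$$
\eta=4^{-r-1}\delta,\qquad \varphi(\delta)=\tfrac14\delta\,\eta^{2^r},
$$

and choose $M=M(\delta)$ so that $\kappa=2^r/\sqrt M$ satisfies $2^r\kappa\le\varphi(\delta)$.

Let $g_t^J(s)$ be the conditional probability of $A$ under $\mu^r$, given the points $s_j$ for $j\in J$ and the cells of depth $t$ containing $s_j$ for $j\notin J$. For each $J$ this is a martingale in $t$ with values in $[0,1]$. Its increments are orthogonal, so

$$
\sum_{t<M}\sum_J\|g^J_{t+1}-g^J_t\|_2^2\le2^r .
$$

Fix $t<M$ for which the inner sum is at most $2^r/M$.

Choose a block of depth $t$ at random according to $\mu^r$, and take a random cube in it. The law of each $s^I$ is $\mu^r$ conditioned on an event of probability $2^{-r}$. The Cauchy–Schwarz inequality therefore gives

$$
\mathbb E\,|g^J_{t+1}(s^I)-g^J_t(s^I)|\le\kappa\quad\text{for all } I,J.\tag{5}
$$

Given $a=s^{[r]}$, the events $s^J\in A$ are independent. Their probabilities are the numbers $g^J_{t+1}(s^J)$, which depend only on $a$. Moreover $g_t^J(s^J)=g_t^J(a)$. By (5),

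$$
\mathbb P(\text{the cube lies in }A)\ge\mathbb E\prod_Jg^J_t(a)-2^r\kappa .
$$

Again by (5),

$$
\mathbb P(a\in A)=\mathbb E\,g^\emptyset_{t+1}(a)\ge\mathbb E\,g^\emptyset_t(a)-\kappa=\mu^r(A)-\kappa\ge\tfrac34\delta .
$$

For each $J$ we have $\mu^r(A\cap\{g^J_t<\eta\})\le\eta$. Hence the probability that $a\in A$ and some $g_t^J(a)<\eta$ is at most $4^r\eta=\delta/4$. Thus $\mathbb E\prod_Jg_t^J(a)\ge\frac12\delta\eta^{2^r}=2\varphi(\delta)$. The cube lies in $A$ with probability at least $\varphi(\delta)$, and the same must hold in some particular block of depth $t$. ∎

We now fix $m$. Put $d=2^{r+1}$ and

$$
\delta_0=1,\qquad\delta_{k+1}=2^{-r-1}\varphi(\delta_k),\qquad m_k=\sum_{i<k}M(\delta_i),\qquad m=m_d .\tag{6}
$$

For $k\le d$ call a Borel subset of $S^r$ *$k$-large* if it has density at least $\delta_k$ in some block of depth at most $m_k$. The set $S^r$ is $0$-large, and every $k$-large set is nonempty.

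**Lemma 5.** *Let $A$ be $k$-large, with $k<d$. There is a block whose random cube has the following properties.*

(a) *It lies in $A$ with probability at least $2^{r+1}\delta_{k+1}$.*

(b) *Let $J\subset[r]$, and let $G$ be a Borel event of probability at least $\delta_{k+1}$. Suppose that a Borel set $A'(a_{-J})$ is assigned to each value of $a_{-J}$ occurring on $G$, and that $s^J\in A'(a_{-J})$ on $G$. Then one of these sets is $(k+1)$-large.*

*Proof.* Lemma 4 gives a block of depth less than $m_{k+1}$ satisfying (a). By Fubini's theorem, $G$ has conditional probability at least $\delta_{k+1}$ for some value of $a_{-J}$. By (2), the corresponding set $A'(a_{-J})$ has density at least $\delta_{k+1}$ in a block of depth at most $m_{k+1}$. ∎

## 3. Lower Bounds

Throughout this section $p=3r+1$. Both theorems extend to every $p\ge4$, with $r=\lfloor(p-1)/3\rfloor$, by appending zero coordinates to $Y_r$.

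The two proofs follow one plan. If there are few variables, Lemma 5 confines a large family of feasible points to smaller and smaller convex sets, until no room is left. Size is measured by dimension in the first proof and by volume in the second.

**Theorem 1 (Exact Representation).** *Let (VOP) be a quasiconvex program in $n$ variables that represents $Y_r$. Assume either that*

(a) *$X$ and $f$ are Borel, for instance $X$ is closed and $f$ is lower semicontinuous; or*

(b) *there is a Borel map $\gamma:S^r\to\mathbb R^n$ with $\gamma(s)\in X$ and $f(\gamma(s))\le\Lambda(s)$ for $\mu^r$-almost all $s$.*

*Then $n\ge2^r-1$.*

*Proof.* By Lemma 1, (a) implies (b). Assume (b), and suppose that $n\le2^r-2$. We show that for each $k\le n+1$ there is an affine subspace $E$ with $\dim E\le n-k$ such that $\gamma^{-1}(E)$ is $k$-large. For $k=n+1$ this is absurd, since $E$ is then empty. For $k=0$ take $E=\mathbb R^n$.

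Let $E$ be given for some $k\le n$, and take the random cube supplied by Lemma 5 for $A=\gamma^{-1}(E)$. Let $Q$ be a countable dense subset of $E$, and put

$$
Z=\{f_j(x):x\in Q\cap X,\ j\in[r]\}.
$$

Since $Z$ is countable and no segment of $S$ is horizontal, almost surely

$$
h(a_j)\notin Z\ \text{ for all } j,\qquad \gamma(s^I)\in X\ \text{ and }\ f(\gamma(s^I))\le\Lambda(s^I)\ \text{ for all } I.\tag{7}
$$

For $J\subset[r]$ take $b$ from Lemma 3, and consider the convex set

$$
D_J=\{x\in X\cap E:f(x)\le b\},
$$

which depends only on $a_{-J}$. If $x\in D_J$, some $w\in Y_r$ satisfies $w\le f(x)\le b$. Lemma 3(b) with $\varepsilon=0$ then gives $f_j(x)=h(a_j)$ for some $j\notin J$. Under (7), the set $D_J$ therefore misses $Q$. So it has empty interior in $E$, and its affine hull $E_J$ is a proper affine subspace of $E$, possibly empty.

Suppose that (7) holds and the cube lies in $A$. The $2^r$ points $\gamma(s^I)$ are affinely dependent, because $n\le2^r-2$. Hence for some $J$,

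$$
\gamma(s^J)\in\operatorname{aff}\{\gamma(s^I):\langle I\rangle>\langle J\rangle\}.\tag{8}
$$

By Lemma 3(a), the points on the right belong to $D_J$. Thus $\gamma(s^J)\in E_J$.

By Lemma 5(a) there is a single $J$ such that, with probability at least $\delta_{k+1}$, the cube lies in $A$ and both (7) and (8) hold. By Lemma 5(b), one of the sets $\gamma^{-1}(E_J)$ occurring on this event is $(k+1)$-large. This completes the induction. ∎

**Theorem 2 (Approximate Representation).** *There is $\varepsilon_0\in(0,1)$, depending only on $Y_r$, such that the following holds for $0<\varepsilon<\varepsilon_0$. Let (VOP) be a quasiconvex program in $n\ge1$ variables that $\varepsilon$-represents $Y_r$. Suppose that $X$ has Euclidean diameter at most $1$ and that each $f_i$ is Lipschitz on $X$ with constant $L\ge1$. Then*

$$
n^2\log\frac{2L}{\varepsilon}>\frac{2^r-1}{3}\,\log\frac1\varepsilon .\tag{9}
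$$

**Remark 1.** If $n$ is polynomial in $p$, then (9) forces $L\ge\varepsilon^{-2^{\Omega(p)}}$. If $L\le\varepsilon^{-c}$ with $c$ polynomial in $p$, it forces $n\ge2^{\Omega(p)}$.

Some dependence on $L$ is unavoidable, as the rescaling idea of [8, 14] shows. The pseudoconvex objectives $\nu^{-1}\log x_i$ on $\operatorname{conv}\{(e^{\nu w_1},\dots,e^{\nu w_p}):w\in Y\}$ represent any compact $Y$ with error $\nu^{-1}\log p$, using only $p$ variables.

*Proof of Theorem 2.* Passing to the closure, we may assume that $X$ is compact. Suppose that (9) fails. Let $B$ be the closed unit ball, and put

$$
\rho=\varepsilon/L,\qquad\lambda=(2/\rho)^{n/(2^r-1)} .
$$

The failure of (9) gives

$$
n^2\le2^r,\qquad\lambda^n\le\varepsilon^{-1/3},\qquad(\rho/2)^n\ge\varepsilon^{2^r/3}.\tag{10}
$$

On $E_0=X+\rho B$ define

$$
F_i(z)=\min\{f_i(x):x\in X,\ |x-z|\le\rho\}.
$$

Each $F_i$ is lower semicontinuous and quasiconvex. If $x\in X$ and $|x-z|\le\rho$, then $f(x)-2\varepsilon\mathbf 1\le F(z)\le f(x)$. Hence

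$$
\text{for each } z\in E_0 \text{ there is } w\in Y_r \text{ with } w\le F(z)+3\varepsilon\mathbf 1.\tag{11}
$$

Partition $S^r$ into finitely many Borel sets, on each of which every coordinate of $\Lambda$ varies by at most $\varepsilon$. Choosing one suitable feasible point for each set gives a Borel map $\gamma:S^r\to X$ with

$$
F\le\Lambda(s)+2\varepsilon\mathbf 1\quad\text{on }\gamma(s)+\rho B.\tag{12}
$$

For a compact convex set $E\subset E_0$ put $A(E)=\{s:\gamma(s)+\rho B\subset E\}$. We show that for each $k\le d$ there is such an $E$ for which $A(E)$ is $k$-large and

$$
\operatorname{vol}E\le\varepsilon^{k/4}\operatorname{vol}(2B).\tag{13}
$$

This suffices. Indeed, for $k=d=2^{r+1}$, relations (10) and (13) give $\operatorname{vol}E<\operatorname{vol}(\rho B)$, so that $A(E)$ is empty, a contradiction. For $k=0$ take $E=E_0$.

Let $E$ be given for some $k<d$, and take the random cube supplied by Lemma 5 for $A(E)$. For $J\subset[r]$ take $b$ from Lemma 3, and put

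$$
D_J=\{z\in E:F(z)\le b+2\varepsilon\mathbf 1\}.
$$

This compact convex set depends only on $a_{-J}$.

We first show that $D_J$ usually has small volume. Assume that $5\varepsilon\le\varepsilon_1$. If $z\in D_J$, then (11) and Lemma 3(b) give an index $j\notin J$ with

$$
h(a_j)-(5K+3)\varepsilon\le F_j(z)\le h(a_j)+2\varepsilon .
$$

The law of $h(a_j)$ has a density bounded by a constant depending only on $S$. So each fixed $z$ belongs to $D_J$ with probability at most $K'\varepsilon$, where $K'$ depends only on $r$ and $S$. Thus $\mathbb E\operatorname{vol}D_J\le K'\varepsilon\operatorname{vol}E$. By Markov's inequality,

$$
\operatorname{vol}D_J\le\varepsilon^{2/3}\operatorname{vol}E\quad\text{for all }J\tag{14}
$$

except with probability at most $2^rK'\varepsilon^{1/3}$. Take $\varepsilon_0$ so small that $K'\varepsilon_0^{1/3}\le\delta_d$. Then, with probability at least $2^r\delta_{k+1}$, the cube lies in $A(E)$ and (14) holds.

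On this event consider the $2^r$ nested convex bodies

$$
H_q=\operatorname{conv}\{\gamma(s^I):\langle I\rangle\ge q\}+\rho B,\qquad q=0,\dots,2^r-1 .
$$

The ratio of the largest volume to the smallest is at most $(2/\rho)^n=\lambda^{2^r-1}$. Hence some $J\ne[r]$ satisfies

$$
\operatorname{vol}H_{\langle J\rangle}\le\lambda\operatorname{vol}H_{\langle J\rangle+1}.\tag{15}
$$

By (12) and Lemma 3(a), we have $H_{\langle J\rangle+1}\subset D_J$. Lemma 2(b) now gives

$$
\gamma(s^J)+\rho B\subset E_J:=E_0\cap\big(D_J+n\lambda(D_J-D_J)\big),
$$

that is, $s^J\in A(E_J)$. The set $E_J$ lies in a translate of $2n\lambda(D_J-D_J)$. By Lemma 2(a), (10) and (14),

$$
\operatorname{vol}E_J\le(8n\lambda)^n\varepsilon^{2/3}\operatorname{vol}E\le(8n)^n\varepsilon^{1/3}\operatorname{vol}E\le\varepsilon^{1/4}\operatorname{vol}E .
$$

The last inequality holds once $\varepsilon_0$ is small in terms of $r$, because $n^2\le2^r$.

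There is a single $J$ such that, with probability at least $\delta_{k+1}$, the cube lies in $A(E)$ and both (14) and (15) hold. By Lemma 5(b), one of the corresponding sets $A(E_J)$ is $(k+1)$-large. This completes the induction. ∎

**Remark 2.** The number of polytopes in $Y_r$ is very large, and $\varepsilon_0$ is correspondingly small. The bounds are exponential in the number of objectives. They are not claims about the length of a description of the frontier.

## 4. Upper Bounds and Duality

We now show that exponentially many variables are enough, and then pass to duals and markets. Put $N=(p+3)3^{p-1}$.

**Theorem 3.** *Let $Y\subset\mathbb R^p$ be nonempty and compact.*

(a) *$Y$ is represented by bounded lower semicontinuous quasiconvex objectives on a compact convex subset of $[0,1]^N$.*

(b) *For all sufficiently small $\varepsilon$, the set $Y$ is $\varepsilon$-represented by $C^\infty$ pseudoconvex objectives on a polytope of diameter at most $1$ in $\mathbb R^N$. Their Lipschitz constant is at most $\varepsilon^{-c_0p\log(2p)}$, where $c_0$ is an absolute constant.*

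*Proof.* After a translation and a scaling, $Y\subset[\frac14,\frac34]^p$. Give $\Omega=\{0,1\}^{\mathbb N}$ the product topology and the lexicographic order. With $\zeta=1/(10p)$, put

$$
\pi(v)=\sum_{k\ge1}v_k2^{-k},\qquad\alpha(v)=\sum_{k\ge1}v_k\zeta^k,\qquad\beta(v)=\sum_{k\ge1}v_k\zeta^{2k}.
$$

Suppose that $v>c$ first differ in place $k$. Then $\alpha(v)-\alpha(c)$ equals $\zeta^k$ with relative error at most $1/(9p)$, and $\beta(v)-\beta(c)$ equals $\zeta^{2k}$ with relative error at most $1/(99p)$. Therefore

$$
\left|\frac{\beta(v)-\beta(c)}{(\alpha(v)-\alpha(c))^2}-1\right|\le\frac1{2p}.
$$

For $v<c$ the same quotient is within $1/(2p)$ of $-1$.

Now let $v,c\in\Omega^p$, with $\pi$ acting componentwise. Write $\Delta_j=\alpha(v_j)-\alpha(c_j)$, and define

$$
\psi_i^c(v)=\Big[\beta(v_i)-\beta(c_i)+\big(1-\tfrac1p\big)\Delta_i^2\Big]\prod_{j\ne i}\Delta_j^2 .
$$

The bracket divided by $\Delta_i^2$ lies in $[-\frac3{2p},0)$ if $v_i<c_i$, and is at least $2-\frac3{2p}$ if $v_i>c_i$. Hence

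$$
\psi^c_i(v)\le0\quad\text{if } v_i\le c_i,\tag{16}
$$

$$
\sum_i\psi_i^c(v)\ge\tfrac12\prod_j\Delta_j^2>0\quad\text{if } v_j\ne c_j\text{ for all } j\text{ and } v_i>c_i\text{ for some } i.\tag{17}
$$

Let $\Gamma(v)\in[0,1]^N$ list the $3^p$ products $\prod_j\alpha(v_j)^{e_j}$ and the $p3^{p-1}$ products $\beta(v_i)\prod_{j\ne i}\alpha(v_j)^{e_j}$, where $e_j\in\{0,1,2\}$. The map $\Gamma$ is continuous. Each $\psi_i^c$ is a linear function of $\Gamma(v)$, of norm at most $6\cdot4^{p-1}$, and we use the same symbol for that linear function. Note also that $\psi_i^c(v)\le2$.

(a) Put $W=\pi^{-1}(Y)$ and $X=\operatorname{conv}\Gamma(W)$, and define

$$
f_i(z)=\min\big\{t:z\in\operatorname{conv}\Gamma(\{v\in W:\pi(v_i)\le t\})\big\}.
$$

By compactness and Carathéodory's theorem, the minimum is attained and the sublevel sets are the indicated compact convex hulls. Since $f(\Gamma(v))\le\pi(v)$, we have $Y\subset f(X)^+$.

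Suppose that $f(z)\notin Y^+$ for some $z\in X$. Write $z$ as a convex combination of finitely many points $\Gamma(v^l)$ with $v^l\in W$. Since $Y^+$ is closed, there is $c\in\Omega^p$ such that $\pi(c)\notin Y^+$, $\pi(c_i)>f_i(z)$ for all $i$, and $c_j\ne v_j^l$ for all $j,l$. By (16), every $\psi_i^c(z)$ is nonpositive. By (17), their sum is positive. This contradiction proves (a).

(b) Let $\omega=2^{-k}$ with $\varepsilon/4<\omega\le\varepsilon/2$. Let $Y'$ consist of the centres of the dyadic cubes of side $\omega$ that meet $Y$. Let $e(w)$ denote the componentwise binary expansion that does not end in ones, and put $X=\operatorname{conv}\Gamma(e(Y'))$.

Let $\mathcal B=\{\omega,2\omega,\dots,1\}^p\setminus(Y')^+$, which is nonempty for small $\varepsilon$. For $b\in\mathcal B$ write $\psi_i^b=\psi_i^c$, where $c$ is the expansion of $b$ ending in ones. For $w\in Y'$ the sequences $e(w_j)$ and $c_j$ differ within the first $k+2$ places. By (17),

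$$
\sum_i\psi_i^b\ge\eta:=\tfrac12\big(\zeta^{k+2}/2\big)^{2p}\quad\text{on }X.\tag{18}
$$

Put $\kappa=\eta/(4p)$. Choose a $C^\infty$ function $\chi$ with $\chi'\ge\kappa$, with $\chi(t)=\kappa(2+t)$ for $t\le0$, and with $\chi(\omega)\ge3$. Choose $\nu>0$ with $|\mathcal B|e^{-\nu\kappa}\le1$. Define $f_i(z)$ as the unique solution $t$ of

$$
\Phi_i(z,t):=\sum_{b\in\mathcal B}\exp\big(\nu[\psi_i^b(z)-\chi(t-b_i)]\big)=1.\tag{19}
$$

Since $\partial_t\Phi_i<0$, the function $f_i$ is $C^\infty$, and $|\nabla f_i|\le6\cdot4^{p-1}/\kappa$. If $f_i(z')<f_i(z)=t$, then $\Phi_i(z',t)<\Phi_i(z,t)$. Convexity of $\Phi_i(\cdot,t)$ then gives $(z'-z)\cdot\nabla f_i(z)<0$. So $f_i$ is pseudoconvex.

Let $w\in Y'$, $z=\Gamma(e(w))$ and $t=w_i+\omega$. Every bracket in (19) is at most $-\kappa$. This follows from (16) when $w_i<b_i$, and from $\chi(\omega)\ge3$ when $w_i>b_i$. Thus $f(z)\le w+\omega\mathbf 1$. By quasiconvexity, $f\le\mathbf 1$ on $X$.

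If $z\in X$ and $f(z)\le b\in\mathcal B$, then (19) gives $\psi_i^b(z)\le\chi(0)=2\kappa$ for every $i$, contrary to (18). Hence, for each $z\in X$, the least point of $\{\omega,\dots,1\}^p$ above $f(z)$ lies in $(Y')^+$. Its coordinates then exceed $\omega$, so it is at most $f(z)+\omega\mathbf 1$.

The program therefore $2\omega$-represents $Y$. Scaling the variables by $1/\sqrt N$ gives diameter at most $1$, and the value of $\eta$ gives the stated Lipschitz bound. ∎

**Corollary 1 (Size of a Gap-Free Dual).**

(a) *Every program (VOP) with $X$ nonempty and compact and $f$ continuous has a gap-free dual $(\mathrm D_{\mathcal E})$ in which $\mathcal E$ consists of Borel functions and $\dim\mathcal E\le(p+3)3^{p-1}$.*

(b) *For the program of minimizing the $3r+1$ linear objectives $\Lambda$ over $S^r$, every gap-free dual in which $\mathcal E$ consists of Borel functions has $\dim\mathcal E\ge2^r-1$.*

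*Proof.* (a) Normalize $Y=f(X)$ as above, and let $\mathcal E$ be spanned by the components of $\Gamma(e(f(x)))$. Let $b\notin Y^+$. Since $Y^+$ is closed, we can choose $c\in\Omega^p$, with every component ending in ones, such that $\pi(c)\notin Y^+$ and $\pi(c_i)>f_i(x)$ whenever $f_i(x)\le b_i$. No $c_j$ equals any $e(f_j(x))$. So (16) and (17) show that $b$ is dual feasible.

(b) We may assume that $n=\dim\mathcal E$ is finite. Let $\gamma:S^r\to\mathbb R^n$ list a basis of $\mathcal E$, so that members of $\mathcal E$ become linear functions on $\mathbb R^n$. On $X'=\operatorname{conv}\gamma(S^r)$ define the quasiconvex functions

$$
q_i(z)=\inf\big\{t:z\in\operatorname{conv}\gamma(\{s:\Lambda_i(s)\le t\})\big\}.
$$

Then $q(\gamma(s))\le\Lambda(s)$. Suppose that $q(z)\notin Y_r^+$, and choose $b\notin Y_r^+$ with $b_i>q_i(z)$ for all $i$. Dual feasible functions for $b$ satisfy both $\psi_i(z)\le0$ for all $i$ and $\sum_i\psi_i(z)>0$, which is impossible. So $(X',q)$ represents $Y_r$, and Theorem 1 applies under hypothesis (b). ∎

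A *market* with $p\ge2$ traders and $k$ commodities consists of utilities $u_i:[0,1]^k\to\mathbb R$. Its *attainable set* consists of the vectors $v$ such that $v_i\le u_i(x^i)$ for all $i$, for some allocation with $\sum_ix^i=\mathbf 1$. The least $k$ that produces a given set is the complexity studied in [2, 3].

**Corollary 2 (Complexity of Attainable Sets).** *Consider markets with upper semicontinuous quasiconcave utilities.*

(a) *For every nonempty compact $Y\subset\mathbb R^p$, the set $-Y^+$ is attainable with $p(p-1)N$ commodities.*

(b) *For $p\ge4$, some set of this form requires at least $(2^{\lfloor(p-1)/3\rfloor}-1)/(p-1)$ commodities.*

*Proof.* (a) Take $(X,f)$ from Theorem 3(a). Introduce a group of $N$ commodities for each ordered pair $(i,j)$ with $i\ne j$. For $z\in X$, let the bundle $d_i(z)$ contain $z$ in every group $(i,j)$, contain $\mathbf 1-z$ in every group $(j,i)$, and contain nothing else. Put

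$$
u_i(x)=\max\{-f_i(z):z\in X,\ d_i(z)\le x\}.
$$

When no such $z$ exists, let $u_i(x)$ be a constant below all coordinates of all points of $-f(X)$ and $-Y$. The upper level sets of $u_i$ are compact and convex.

Since $\sum_id_i(z)=\mathbf 1$, every vector $-f(z)$ is attainable. Conversely, suppose that in some allocation traders $i$ and $j$ obtain their utilities from $z^i$ and $z^j$. The groups $(i,j)$ and $(j,i)$ force $z^i\le z^j$ and $z^j\le z^i$. So all traders who do not receive the constant utility use a common $z$. The utility vector is then at most $-w$ for some $w\in Y$.

(b) The allocations form a polytope of dimension $(p-1)k$, on which the functions $-u_i$ are lower semicontinuous and quasiconvex. If the attainable set is $-Y^+$, these functions represent $Y$. Take $Y=Y_r$ with $r=\lfloor(p-1)/3\rfloor$, with zero coordinates appended if necessary, and apply Theorem 1. ∎

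## References

1. R. Beigel, N. Reingold, and D. Spielman, PP is closed under intersection, *J. Comput. System Sci.* 50 (1995), 191–202.
2. L. J. Billera and R. E. Bixby, A characterization of Pareto surfaces, *Proc. Amer. Math. Soc.* 41 (1973), 261–267.
3. L. J. Billera and R. J. Weber, Dense families of low-complexity attainable sets of markets, *J. Math. Econom.* 6 (1979), 67–73.
4. X. Chen, J. Pach, M. Szegedy, and G. Tardos, Delaunay graphs of point sets in the plane with respect to axis-parallel rectangles, *Random Structures Algorithms* 34 (2009), 11–23.
5. R. R. Egudo, Efficiency and generalized convex duality for multiobjective programs, *J. Math. Anal. Appl.* 138 (1989), 84–94.
6. F. J. Gould, Extensions of Lagrange multipliers in nonlinear programming, *SIAM J. Appl. Math.* 17 (1969), 1280–1297.
7. A. S. Kechris, "Classical Descriptive Set Theory," Springer, New York, 1995.
8. D. Li, Convexification of a noninferior frontier, *J. Optim. Theory Appl.* 88 (1996), 177–196.
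9. B. Mond and T. Weir, Generalized concavity and duality, in "Generalized Concavity in Optimization and Economics" (S. Schaible and W. T. Ziemba, Eds.), pp. 263–279, Academic Press, 1981.
10. J. Pach, G. Tardos, and G. Tóth, Indecomposable coverings, *Canad. Math. Bull.* 52 (2009), 451–463.
11. C. A. Rogers and G. C. Shephard, The difference body of a convex body, *Arch. Math.* 8 (1957), 220–233.
12. J. Tind and L. A. Wolsey, An elementary survey of general duality theory in mathematical programming, *Math. Programming* 21 (1981), 241–261.
13. R. J. Weber, Attainable sets of quasiconcave markets, *Proc. Amer. Math. Soc.* 64 (1977), 104–111.
14. R. J. Weber, Attainable sets of quasiconcave markets, II: Convexifiable sets, *Math. Oper. Res.* 3 (1978), 257–264.
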